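\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gauss}{\mathcal{N}(0,I_d)}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{A Short Proof of Convergence for SAGA Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Wasserstein convergence
guarantee of Chatterji, Flammarion, Ma, Bartlett and Jordan for SAGA Langevin
Monte Carlo. We compare the algorithm with a stationary chain generated by
Hamiltonian dynamics, in place of the Langevin diffusion. The discretization
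error then comes from a single Taylor expansion of an ordinary differential
equation, and the variance of the gradient estimate is controlled by a single
scalar recursion. The proof uses no stochastic calculus. It gives the original
bound under the same assumptions and for the same step sizes, with smaller
constants and without a lower bound on the batch size.
\end{abstract}

\section{Introduction}

Optimization and Bayesian sampling meet the same obstacle on large datasets:
the gradient that drives the algorithm is a sum of $N$ terms and is expensive
to evaluate. In both fields the usual response is to subsample the sum, which
in sampling leads to the stochastic gradient Langevin method of
\citet{welling}. Subsampling adds noise, and the noise limits the accuracy
that a given step size can reach. The SAGA method of \citet{defazio} reduces
it by remembering the last gradient computed for each term, and \citet{dubey}
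brought this estimator to Langevin sampling.

\citet{chatterji} proved a non-asymptotic Wasserstein bound for the resulting
algorithm when the potential is smooth, strongly convex and Hessian Lipschitz.
This bound, their Theorem~4.1, has a bias that is linear in the step size, and
it is the source of their $\tilde{\mathcal O}(N+\sqrt d/\epsilon)$ complexity
estimate. Its proof couples the algorithm to a stationary Langevin diffusion
and imports an It\^o expansion from \citet{dk}. It then equips the diffusion
with a second table of stored gradients. The two tables are compared through a
Lyapunov function in the style of \citet{hofmann}, and the error of the second
table is bounded by summing over the random ages of its entries.

Later work has mostly turned to other algorithms or other criteria.
\citet{zxg} sharpened the Wasserstein analysis of the SVRG estimator,
\citet{zg} treated Hamiltonian Monte Carlo (HMC) with stochastic gradients,
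and \citet{ks} obtained relative entropy bounds for the SVRG and SARAH
estimators. \citet{lu} studied the mean square error of variance-reduced
samplers, and \citet{rasonyi} studied the ergodicity of the SAGA chain. For
exact gradients, \citet{pw} recently proved a bias linear in the step size
without a Lipschitz Hessian, using a discrete Poisson equation and the spectral
calculus of the Langevin generator. We know of no proof of the SAGA bound
itself that is simpler than the original.

Our proof combines two existing ideas. The first is that a Langevin step of
size $\delta$ is one leapfrog step of HMC of length $\sqrt{2\delta}$
\citep{neal}, so that exact HMC can serve as the stationary process. Comparison
with the exact Hamiltonian flow is standard for unadjusted HMC
\citep{brs,de,chen}, and has also been used for splittings of the underdamped
diffusion \citep{monmarche,lpw}. The second idea is to track the mean squared
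distance from the current iterate to the points at which the stored gradients
were computed. This quantity, and the use of a one-step recursion for it, come
from the analysis of nonconvex SAGA by \citet{reddi}.

\subsection*{Main Contributions}

We show that these two ideas reduce the theorem of \citet{chatterji} to one
Taylor expansion and two scalar inequalities (see Appendix~\ref{app:proof}).
The diffusion, the It\^o expansion, the second table and the sum over ages are
all dispensed with. Apart from elementary calculus and probability, the only
outside fact we use is Liouville's theorem on the preservation of volume. The
resulting statement is slightly stronger than the original (see
Sec.~\ref{sec:results}).

\section{Preliminaries}\label{sec:prelim}

The target distribution is $p^*(x)\propto e^{-f(x)}$ on $\R^d$. We write $|v|$
for the Euclidean norm of a vector, $|A|_{\mathrm{op}}$ for the spectral norm
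of a matrix, and $\nm{X}:=(\E|X|^2)^{1/2}$ for the $L^2$ norm of a random
vector. Young's inequality is used in the form
\begin{equation}\label{eq:young}
(a+b)^2\le \frac{a^2}{1-\theta}+\frac{b^2}{\theta},\qquad 0<\theta<1.
\end{equation}

\noindent\textbf{Assumptions on $f$:} These are the assumptions of
\citet{chatterji}.
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item\label{A1} \textbf{Sum-decomposable:} $f=\sum_{i=1}^N f_i$.
\item\label{A2} \textbf{Smoothness:} Each $f_i$ is $C^2$ and $\nabla f_i$ is
$(M/N)$-Lipschitz.
\item\label{A3} \textbf{Strong Convexity:} $f$ is $m$-strongly convex for some
$m>0$.
\item\label{A4} \textbf{Hessian Lipschitz:}
$|\nabla^2f(x)-\nabla^2f(y)|_{\mathrm{op}}\le L|x-y|$ for all $x,y$.
\end{enumerate}
We need two standard consequences. Averaging the Hessian over a segment gives
$\nabla f(x)-\nabla f(y)=H(x-y)$ with $H$ symmetric and
$mI\preceq H\preceq MI$. Since $H^2\preceq MH$,
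\begin{equation}\label{eq:convex}
\langle \nabla f(x)-\nabla f(y),x-y\rangle\ \ge\
\max\Big\{m|x-y|^2,\ \frac1M|\nabla f(x)-\nabla f(y)|^2\Big\}.
\end{equation}
Next, $e^{-f}$ has Gaussian tails and $\nabla f$ grows at most linearly, so we
may integrate by parts \citep[cf.][]{dalalyan} to get
\begin{equation}\label{eq:grad}
\nm{\nabla f(y)}^2=\E\operatorname{tr}\nabla^2f(y)\le Md
\qquad\text{for } y\sim p^*.
\end{equation}

\noindent\textbf{Wasserstein Distance:} $W_2(\mu,\nu)$ is the infimum of
$\nm{x-y}$ over all pairs of random vectors with $x\sim\mu$ and $y\sim\nu$.

\medskip
\noindent\textbf{Hamiltonian Dynamics:} Consider the ordinary differential
equation
\begin{equation}\label{eq:newton}
q''(t)=-\nabla f(q(t)).
\end{equation}
Its phase-space vector field $(q,v)\mapsto(v,-\nabla f(q))$ is $C^1$, globally
Lipschitz and divergence free. Solutions therefore exist for all time, and
Liouville's theorem states that the flow of such a field preserves Lebesgue
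measure. The flow also conserves $f(q)+|v|^2/2$, so it preserves the measure
with density $e^{-f(q)-|v|^2/2}$. In other words,
\begin{equation}\label{eq:liouville}
(q(0),q'(0))\sim p^*\otimes\Gauss
\quad\Longrightarrow\quad
(q(t),q'(t))\sim p^*\otimes\Gauss\ \text{ for all } t.
\end{equation}

\section{Variance Reduction with SAGA}

SAGA keeps one stored gradient for each $f_i$. We write $a_k^i$ for the point
at which the gradient held at time $k$ was computed. These points are only
notation, and an implementation need not store them. Given a mini-batch $S_k$
of size $n$, the gradient estimate is
\begin{equation}\label{eq:saga}
g_k=\sum_{i=1}^N\nabla f_i(a_k^i)
+\frac Nn\sum_{i\in S_k}\big(\nabla f_i(x_k)-\nabla f_i(a_k^i)\big),
\end{equation}
where repeated indices are counted with multiplicity.
Algorithm~\ref{alg:saga} uses this estimate in the Langevin update. All of its
random draws are independent.

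\begin{algorithm}[ht]
\caption{SAGA Langevin MCMC}\label{alg:saga}
\begin{algorithmic}
\STATE \textbf{Input:} step size $\delta$, batch size $n$, initial point
$x_0\sim p^{(0)}$.
\STATE Set $a_0^i=x_0$ for $i=1,\dots,N$.
\FOR{$k=0,\dots,T-1$}
\STATE Draw a batch $S_k$ of $n$ indices from $\{1,\dots,N\}$, uniformly with
replacement.
\STATE Draw $\xi_k\sim\Gauss$ and set
$x_{k+1}=x_k-\delta g_k+\sqrt{2\delta}\,\xi_k$, with $g_k$ as in
\eqref{eq:saga}.
\STATE Set $a_{k+1}^i=x_k$ if $i\in S_k$, and $a_{k+1}^i=a_k^i$ otherwise.
\ENDFOR
\STATE \textbf{Output:} $x_1,\dots,x_T$.
\end{algorithmic}
\end{algorithm}

\section{Convergence results}\label{sec:results}

\begin{theorem}\label{thm:main}
Suppose that \ref{A1}--\ref{A4} hold, that $1\le n\le N$, and that
$0<\delta\le\frac{n}{8MN}$. Then for every $T\ge0$ the law $p^{(T)}$ of $x_T$
in Algorithm~\ref{alg:saga} satisfies
\begin{equation}\label{eq:main}
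W_2(p^{(T)},p^*)\le \exp\Big(-\frac{m\delta}{4}T\Big)W_2(p^{(0)},p^*)
+\frac{\delta Ld}{m}
+\frac43\cdot\frac{\delta M^{3/2}\sqrt d}{m}
+8\cdot\frac{\delta M\sqrt{dN}}{\sqrt m\,n}.
\end{equation}
\end{theorem}

Theorem~4.1 of \citet{chatterji} is this inequality with the coefficients
$(5,2,2,24)$ in place of $(1,1,\frac43,8)$, under the additional condition
$n\ge9$. It therefore follows from Theorem~\ref{thm:main}, as do the
complexity estimates derived from it. The condition $n\le N$ is implicit in
their statement; larger batches are discussed at the end of
Appendix~\ref{app:proof}.

\paragraph{Comparison of Proofs.}
Table~\ref{tab:compare} lists what replaces each part of the original
argument. One difference also bears on the hypotheses. In Steps~5 and~7 of
their Appendix~B.2, \citet{chatterji} use the inequality
\[
|\nabla f_i(x)-\nabla f_i(y)|^2\le
\frac MN\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle .
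\]
This requires each $f_i$ to be convex, which \ref{A1}--\ref{A4} do not imply.
Our proof uses such an inequality only for the sum $f$, in \eqref{eq:convex},
and so covers nonconvex components as well.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
 & \citet{chatterji} & This paper\\
\midrule
Stationary process & Langevin diffusion & Flow of the ODE \eqref{eq:newton}\\
Local error & Imported It\^o expansion, It\^o isometry & Taylor's formula\\
Gradient tables & Two, with a recursion for their difference & The algorithm's own\\
Outdated entries & Sum over ages, multi-step diffusion bounds & One-step recursion\\
Convexity used & Of $f$ and of every $f_i$ & Of $f$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

A coupling proof needs a process that preserves the target and stays close to
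the algorithm, but this process need not be the diffusion from which the
algorithm was derived. For SAGA Langevin Monte Carlo, choosing one with
differentiable paths makes the discretization error a matter of calculus.
Measuring the stored points against the current iterate then keeps the
gradient table out of the coupling. We have treated only the SAGA theorem. The
SVRG and control-variate theorems of \citet{chatterji}, and their remark on
step sizes above $n/(8MN)$, are separate statements that we do not address.

\begin{thebibliography}{99}\small

\bibitem[Bou-Rabee and Schuh(2020)]{brs}
N.~Bou-Rabee and K.~Schuh.
Convergence of unadjusted Hamiltonian Monte Carlo for mean-field models.
arXiv:2009.08735, 2020.

\bibitem[Chatterji et~al.(2018)]{chatterji}
N.~Chatterji, N.~Flammarion, Y.-A.~Ma, P.~Bartlett and M.~Jordan.
On the theory of variance reduction for stochastic gradient Monte Carlo.
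In \emph{ICML}, PMLR 80:764--773, 2018. Numbering follows arXiv:1802.05431.

\bibitem[Chen et~al.(2026)]{chen}
Y.~Chen, X.~Cheng, J.~Niles-Weed and J.~Weare.
Delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped
Langevin. arXiv:2607.15208, 2026.

\bibitem[Dalalyan(2017)]{dalalyan}
A.~Dalalyan.
Further and stronger analogy between sampling and optimization: Langevin Monte
Carlo and gradient descent. In \emph{COLT}, pages 678--689, 2017.

\bibitem[Dalalyan and Karagulyan(2019)]{dk}
A.~Dalalyan and A.~Karagulyan.
User-friendly guarantees for the Langevin Monte Carlo with inaccurate
gradient. \emph{Stochastic Process.\ Appl.}, 129(12):5278--5311, 2019.

\bibitem[Defazio et~al.(2014)]{defazio}
A.~Defazio, F.~Bach and S.~Lacoste-Julien.
SAGA: A fast incremental gradient method with support for non-strongly convex
composite objectives. In \emph{NIPS}, pages 1646--1654, 2014.

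\bibitem[Dubey et~al.(2016)]{dubey}
A.~Dubey, S.~Reddi, S.~Williamson, B.~P\'oczos, A.~Smola and E.~Xing.
Variance reduction in stochastic gradient Langevin dynamics.
In \emph{NIPS}, pages 1154--1162, 2016.

\bibitem[Durmus and Eberle(2024)]{de}
A.~Durmus and A.~Eberle.
Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension.
\emph{Ann.\ Appl.\ Probab.}, 34(4):3435--3468, 2024.

\bibitem[Durmus and Moulines(2019)]{dm}
A.~Durmus and \'E.~Moulines.
High-dimensional Bayesian inference via the unadjusted Langevin algorithm.
\emph{Bernoulli}, 25(4A):2854--2882, 2019.

\bibitem[Hofmann et~al.(2015)]{hofmann}
T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien and B.~McWilliams.
Variance reduced stochastic gradient descent with neighbors.
In \emph{NIPS}, 2015.

\bibitem[Kinoshita and Suzuki(2022)]{ks}
Y.~Kinoshita and T.~Suzuki.
Improved convergence rate of stochastic gradient Langevin dynamics with
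variance reduction and its application to optimization.
In \emph{NeurIPS}, 2022.

\bibitem[Leimkuhler et~al.(2024)]{lpw}
B.~Leimkuhler, D.~Paulin and P.~A.~Whalley.
Contraction and convergence rates for discretized kinetic Langevin dynamics.
\emph{SIAM J.\ Numer.\ Anal.}, 62(3), 2024.

\bibitem[Lu et~al.(2025)]{lu}
J.~Lu, X.~Ye and Z.~Zhou.
Mean square error analysis of stochastic gradient and variance-reduced
sampling algorithms. arXiv:2511.04413, 2025.

\bibitem[Monmarch\'e(2021)]{monmarche}
P.~Monmarch\'e.
High-dimensional MCMC with a standard splitting scheme for the underdamped
Langevin diffusion. \emph{Electron.\ J.\ Stat.}, 15(2), 2021.

\bibitem[Neal(2011)]{neal}
R.~M.~Neal.
MCMC using Hamiltonian dynamics.
In \emph{Handbook of Markov Chain Monte Carlo}. Chapman \& Hall/CRC, 2011.

\bibitem[Pedrotti and Whalley(2026)]{pw}
F.~Pedrotti and P.~A.~Whalley.
Wasserstein mixing time of the unadjusted Langevin algorithm.
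arXiv:2608.02430, 2026.

\bibitem[R\'asonyi(2026)]{rasonyi}
M.~R\'asonyi.
On ergodicity of the SAGA-LD algorithm. arXiv:2604.12815, 2026.

\bibitem[Reddi et~al.(2016)]{reddi}
S.~Reddi, S.~Sra, B.~P\'oczos and A.~Smola.
Fast incremental method for nonconvex optimization. arXiv:1603.06159, 2016.

\bibitem[Welling and Teh(2011)]{welling}
M.~Welling and Y.~W.~Teh.
Bayesian learning via stochastic gradient Langevin dynamics.
In \emph{ICML}, pages 681--688, 2011.

\bibitem[Zou and Gu(2021)]{zg}
D.~Zou and Q.~Gu.
On the convergence of Hamiltonian Monte Carlo with stochastic gradients.
In \emph{ICML}, PMLR 139:13012--13022, 2021.

\bibitem[Zou et~al.(2018)]{zxg}
D.~Zou, P.~Xu and Q.~Gu.
Subsampled stochastic variance-reduced gradient Langevin dynamics.
In \emph{UAI}, 2018.

\end{thebibliography}

\appendix
\section{SAGA: Proof and Discussion}\label{app:proof}

\subsubsection*{Proof Overview and Techniques}

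In Step~1 we build a chain $y_k\sim p^*$ by using the algorithm's Gaussian
vectors as initial velocities in \eqref{eq:newton}. Each of its moves is a
Langevin step plus a centered term of order $\delta^{3/2}$ and a remainder of
order $\delta^2$. As in \citet{dm} and \citet{dk}, the centered term enters
the estimate only through its variance. Step~2 gives a recursion for the
distance from $x_k$ to $y_k$, and Step~3 gives one for the distance from $x_k$
to the stored points. In Step~4 we take a weighted sum of the two.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r:=n/N$ and $h:=\sqrt{2\delta}$. The hypotheses give
\begin{equation}\label{eq:step}
m\delta\le M\delta\le r/8\le 1/8 .
\end{equation}
We may assume that $p^{(0)}$ has a finite second moment, as otherwise the
right side of \eqref{eq:main} is infinite. Because the gradients are
Lipschitz, all iterates then lie in $L^2$. Let $(x_0,y_0)$ be any coupling of
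$p^{(0)}$ and $p^*$ that is independent of the draws $(S_k,\xi_k)_{k\ge0}$.
Let $\F_k$ be the $\sigma$-field generated by $x_0$, $y_0$ and
$(S_j,\xi_j)_{j<k}$.

\medskip
\noindent\textbf{Step 1:} Given $y_k$, let $q$ solve \eqref{eq:newton} with
$q(0)=y_k$ and $q'(0)=\xi_k$, and set $y_{k+1}:=q(h)$. Each $y_k$ is
$\F_k$-measurable, hence independent of $\xi_k$. By \eqref{eq:liouville} and
induction on $k$, we have $y_k\sim p^*$ and $(q(t),q'(t))\sim p^*\otimes\Gauss$
for all $t$.

Since $q''=-\nabla f(q)$ and $q'''=-\nabla^2f(q)\,q'$, the Taylor expansion of
$q(h)$ to third order reads
\begin{equation}\label{eq:taylor}
y_{k+1}=y_k+\sqrt{2\delta}\,\xi_k-\delta\nabla f(y_k)
-\frac{h^3}{6}\nabla^2f(y_k)\xi_k+R_k .
\end{equation}
By \ref{A4}, $q'''$ is locally Lipschitz, and
$|q''''|\le L|q'|^2+M|\nabla f(q)|$ for almost every $t$. The integral form of
the remainder therefore gives
\[
|R_k|\le\int_0^h\frac{(h-t)^3}{6}
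\Big(L|q'(t)|^2+M|\nabla f(q(t))|\Big)\,dt .
\]
For each $t$ we have $\E|q'(t)|^4=d(d+2)\le3d^2$, and
$\nm{\nabla f(q(t))}\le\sqrt{Md}$ by \eqref{eq:grad}. As $h^4/24=\delta^2/6$,
Minkowski's inequality yields
\begin{equation}\label{eq:rem}
\nm{R_k}\le\rho:=\frac{\delta^2}{6}\Big(\sqrt3\,Ld+M^{3/2}\sqrt d\Big).
\end{equation}

\medskip
\noindent\textbf{Step 2:} Define the random vectors
\[
\Delta_k:=x_k-y_k,\qquad U_k:=\nabla f(x_k)-\nabla f(y_k),\qquad
\zeta_k:=g_k-\nabla f(x_k),
\]
and the numbers
\[
\Omega_k:=\E\langle U_k,\Delta_k\rangle,\qquad
s_k:=\Big(\frac1N\sum_{i=1}^N\nm{x_k-a_k^i}^2\Big)^{1/2}.
\]
By \eqref{eq:convex}, $\nm{U_k}^2\le M\Omega_k$ and
$m\nm{\Delta_k}^2\le\Omega_k$. Given $\F_k$, the vector $\zeta_k$ is the
centered average of $n$ independent copies of
$N(\nabla f_i(x_k)-\nabla f_i(a_k^i))$ with $i$ uniform. By \ref{A2} this last
vector has norm at most $M|x_k-a_k^i|$. Hence $\E[\zeta_k\mid\F_k]=0$ and
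$\nm{\zeta_k}^2\le M^2s_k^2/n$.

Subtracting \eqref{eq:taylor} from the update for $x_k$ gives
\[
\Delta_{k+1}+R_k=(\Delta_k-\delta U_k)-\delta\zeta_k
+\frac{h^3}{6}\nabla^2f(y_k)\xi_k .
\]
Given $\F_k$, the first term on the right is fixed, while the other two are
centered and independent. The three terms are thus orthogonal in $L^2$. Using
$h^6/36=2\delta^3/9$, we obtain
\begin{equation}\label{eq:dist}
\nm{\Delta_{k+1}+R_k}^2\le\nm{\Delta_k}^2-\delta(2-M\delta)\Omega_k
+\frac{\delta^2M^2}{n}s_k^2+\frac29\delta^3M^2d .
\end{equation}

\medskip
\noindent\textbf{Step 3:} For each $i$, the algorithm gives
\[
x_{k+1}-a_{k+1}^i=\mathbf 1\{i\notin S_k\}\,(x_k-a_k^i)-\delta g_k
+\sqrt{2\delta}\,\xi_k .
\]
The last term is centered and independent of the others. The event
$\{i\notin S_k\}$ is independent of $\F_k$ and has probability
$(1-1/N)^n\le e^{-r}$. We apply the triangle inequality for the norm
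$(\frac1N\sum_i\nm{\cdot}^2)^{1/2}$ to the first two terms, which requires no
independence between $S_k$ and $g_k$, and find
\[
s_{k+1}^2\le\big(e^{-r/2}s_k+\delta\nm{g_k}\big)^2+2\delta d .
\]
Here $e^{-r/2}\le1-r/2+r^2/8\le1-3r/8$. Also
$g_k=\zeta_k+U_k+\nabla f(y_k)$, so
$\nm{g_k}\le Ms_k+\sqrt{M\Omega_k}+\sqrt{Md}$. Therefore
\begin{align}
s_{k+1}^2
&\overset{(i)}{\le}\Big(\big(1-\tfrac r4\big)s_k
+\delta\sqrt M\big(\sqrt{\Omega_k}+\sqrt d\,\big)\Big)^2+2\delta d\notag\\
&\overset{(ii)}{\le}\big(1-\tfrac r4\big)s_k^2
+\frac{8\delta^2M}{r}(\Omega_k+d)+2\delta d
\ \overset{(iii)}{\le}\ \big(1-\tfrac r4\big)s_k^2+\delta\Omega_k+3\delta d,
\label{eq:stale}
\end{align}
where $(i)$ and $(iii)$ use $M\delta\le r/8$, and $(ii)$ uses \eqref{eq:young}
with $\theta=r/4$ and then with $\theta=1/2$.

\medskip
\noindent\textbf{Step 4:} Set
\[
c:=\frac{8\delta^2M^2}{nr},\qquad
E_k:=\nm{\Delta_k}^2+c\,s_k^2,\qquad
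B:=\frac29\delta^3M^2d+3c\,\delta d
=\delta^3M^2d\Big(\frac29+\frac{24}{nr}\Big).
\]
The coefficient of $s_k^2$ in \eqref{eq:dist} is $cr/8$. Adding $c$ times
\eqref{eq:stale} to \eqref{eq:dist} gives
\begin{align*}
\nm{\Delta_{k+1}+R_k}^2+c\,s_{k+1}^2
&\le\nm{\Delta_k}^2-\delta(2-M\delta-c)\Omega_k
+\big(1-\tfrac r8\big)c\,s_k^2+B\\
&\le(1-m\delta)E_k+B .
\end{align*}
The second line holds because $\Omega_k\ge m\nm{\Delta_k}^2$ and because
\eqref{eq:step} gives $c\le1/8$, $2-M\delta-c\ge1$ and $r/8\ge m\delta$.

Now let $\theta:=m\delta/2\le1/16$. By \eqref{eq:rem},
$\nm{\Delta_{k+1}}\le\nm{\Delta_{k+1}+R_k}+\rho$, so \eqref{eq:young} yields
\[
E_{k+1}\le\frac{(1-2\theta)E_k+B}{1-\theta}+\frac{\rho^2}{\theta}
\le(1-\theta)E_k+\frac{16B}{15}+\frac{\rho^2}{\theta}.
\]
Iterating gives $E_T\le e^{-\theta T}E_0+\rho^2/\theta^2+16B/(15\theta)$. Since
$s_0=0$, we have $E_0=\nm{\Delta_0}^2$. Substituting $\rho$, $\theta$ and $B$,
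and using $\frac{32}{15}\cdot\frac29\le1$ and $\frac{32}{15}\cdot24\le64$, we
arrive at
\begin{equation}\label{eq:final}
W_2(p^{(T)},p^*)\le\sqrt{E_T}\le e^{-m\delta T/4}\nm{\Delta_0}
+\frac{\delta\big(\sqrt3\,Ld+M^{3/2}\sqrt d\big)}{3m}
+\frac{\delta M\sqrt d}{\sqrt m}\sqrt{1+\frac{64}{nr}} .
\end{equation}
Finally, $\sqrt{1+64/(nr)}\le1+8\sqrt N/n$ and $M/\sqrt m\le M^{3/2}/m$. Taking
the infimum over the couplings $(x_0,y_0)$ proves \eqref{eq:main}.
\end{proof}

\subsubsection*{Batches Larger than the Dataset}

Sampling with replacement also makes sense for $n>N$. In that case the
condition $\delta<n/(8MN)$ is not sufficient on its own: for $N=1$ and
$f(x)=M|x|^2/2$, the chain diverges whenever $\delta>2/M$, whatever the value
of $n$. If $n>N$ and $\delta\le1/(8M)$, the proof of \eqref{eq:final} applies
unchanged with $r:=1$. Since $\sqrt{1+64/n}\le\frac53+\frac{24}{n}$, the bound
with the original coefficients $(5,2,2,24)$ holds in this range too.

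\end{document}
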